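\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\one}{{\bf 1}}

\title{Efficiency scores without a model for inefficiency: nearly parametric rates in stochastic frontier models with non--normal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficiency scores in a stochastic frontier model are computed from a postulated law of inefficiency. We show that no such postulate is needed for comparing firms when the noise is non--normal stable, Student--t or logistic, with unknown parameters. Assuming only that inefficiency is nonnegative, differences of Jondrow et al.\ scores and ratios of Battese--Coelli scores can be estimated at the rate $n^{-1/2+o(1)}$. Every fitted model that matches the empirical characteristic function attains this rate, so a good fit validates the scores. For normal noise with unknown variance no polynomial rate is possible. For stable noise we find the exact minimax rate for score differences, together with a normal limit law, and we show that polynomial rates end when the index is within $n^{-1/3}$ of $2$.
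\end{abstract}

\section{Introduction}\label{intro}

Consider the stochastic frontier model (SFM)
\begin{equation}\label{SFM}
Y=\beta_0+X\beta+v-u,
\end{equation}
in which $Y$ is log--output, $X$ is a row vector of log--inputs, $v$ is symmetric noise, $u\ge0$ is inefficiency, and $X,u,v$ are independent. The end product of an analysis is a score for each firm. This is usually $\E(u|Y,X)$, after Jondrow et al.\ (1982), or $\E(e^{-u}|Y,X)$, after Battese and Coelli (1988). Both depend on the law of $u$, about which economic theory says little. This has motivated the specification tests of Wang et al.\ (2011) and Chen and Wang (2012). Our starting point is Papadimitriou et al.\ (2022), who test the normal/gamma and stable/gamma SFMs by weighted integrals of empirical transforms and then report scores under both models. Such tests examine the law of $v-u$. They leave open whether a good fit says anything about the scores, and whether a model for $u$ was needed at all.

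Earlier work gives reasons for pessimism, since separating $u$ from $v$ is a deconvolution problem with a partly unknown kernel; see Hall and Simar (2002). For normal noise of unknown variance, Matias (2002), Horrace and Parmeter (2011) and Kneip et al.\ (2015) obtain logarithmic rates. The closest results for stable noise concern signals in Sobolev classes on the whole line. There Butucea and Matias (2005) show that the optimal rate for the scale is logarithmic when the index is known, and Butucea et al.\ (2008) recover the index on a grid of mesh $c/\log n$ when the scale is known. Delaigle and Hall (2016) and Florens et al.\ (2020) exploit the fact that symmetric noise does not affect the phase of the characteristic function (CF), the latter with a Laguerre model for $u$. On the other hand, empirical Bayes theory gives nearly parametric rates for posterior means when the noise is normal and \emph{known}; see Jiang and Zhang (2009) and Efron (2011). The underlying formula of Tweedie has a stable counterpart, for which see Johnson (2013) and Yoon et al.\ (2023).

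Here we show that the pessimism is justified for normal noise and unjustified for its main competitors. For stable noise with index in $[1,2)$, for Student--t noise (Wheat et al., 2019), and for a large class of scale families including the logistic, the scores are, up to the common intercept, H\"older functions of the law of the data with \emph{every exponent below one}. The noise parameters are unknown, and $u$ need have no density, no moments and no particular shape. The proof changes the phase of the CF so as to move the upward jumps of the noise to the downward side. This does not amplify sampling error, and because $u\ge0$ it removes the right tail of the data when the noise law is correct. To our knowledge these are the first polynomial rates for efficiency scores with such noise of unknown scale and an unrestricted law of inefficiency.

Section \ref{sec2} contains the main theorem and its consequences for estimation and testing. Section \ref{sec3} shows that it fails at every normal/gamma SFM. Section \ref{sec4} gives the exact rate for the stable SFM, including the transition to normality, and Section \ref{sec5} concludes. Proofs are in \ref{ap1}--\ref{ap5}. The letters $c,C$ denote positive constants that may change from line to line.

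\section{Efficiency scores under non--normal noise}\label{sec2}

\subsection{Main result}

We begin with the location SFM $Y=Z+v$, where $Z=\beta_0-u$ has law $G$. Regressors are added in Section \ref{sec2.3}. Put
\[
{\cal G}_B=\{G:\ G((B,\infty))=0,\ G([-B,B])\ge1/2\}.
\]
Every choice of $\beta_0$ and of $u\ge0$ gives a law in ${\cal G}_B$ for some $B$. Define
\[
J(y)=\E(Z|Y=y),\qquad H(y)=\E(e^{Z}|Y=y).
\]
The two scores are $\beta_0-J(Y)$ and $e^{-\beta_0}H(Y)$, so two firms are compared through
\[
\Delta=J(y_1)-J(y_2),\qquad \Pi=H(y_1)/H(y_2).
\]
The intercept itself cannot be estimated uniformly over ${\cal G}_B$, because moving a mass $n^{-2}$ can change it without any test noticing.

The noise belongs to a family of symmetric infinitely divisible laws, indexed by $\theta$ in a compact set $\Theta$, with CFs
\[
\varphi_\theta(t)=\exp\Big\{-\tfrac12A_\theta t^2+2\int_0^\infty(\cos tx-1)\,\nu_\theta(\dd x)\Big\}.
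\]
Throughout we suppose that, for some $q\in(0,1)$,
\begin{equation}\label{mom}
\sup_\theta\Big\{A_\theta+\int_0^\infty\min(x^2,x^q)\,\nu_\theta(\dd x)\Big\}<\infty .
\end{equation}
We consider two kinds of family.
\begin{itemize}
\item[(S)] \emph{Scale families.} Here $v=\theta v_0$ with $\theta\in[\sigma_0,\sigma_1]\subset(0,\infty)$. The L\'evy measure of $v_0$ is $k(x)\dd x/x$, where $k$ is positive and nonincreasing and $\log k(x)=o(x^2)$ as $x\to\infty$.
\item[(P)] \emph{Power tails.} Here $\theta=(\theta_1,\theta_2)$ with $\theta_2\in[\gamma_0,\gamma_1]\subset(0,\infty)$, and $\nu_\theta$ has density $\exp\{\theta_1-(1+\theta_2)\log x+w_\theta(x)\}$. As $x\to\infty$, both $\sup_\theta|w_\theta(x)|$ and the Lipschitz constant of $\theta\mapsto w_\theta(x)$ tend to zero.
\end{itemize}
For the scores we also need regularity of the noise density $s_\theta$.
\begin{itemize}
\item[(R)] The density $s_\theta$ is positive, $(1+|x|)|s_\theta(x)-s_{\theta'}(x)|\le C|\theta-\theta'|$, and for $t\ne0$ we have $\varphi_\theta(t)\le Ce^{-c|t|}$ and $|\varphi_\theta'(t)|\le C(1+|t|)\varphi_\theta(t)$.
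\end{itemize}
The stable laws with unknown scale and unknown index in $[1,\alpha_1]$, $\alpha_1<2$, satisfy (P) and (R). So do the Student--t laws with unknown scale and unknown degrees of freedom in $[1,\gamma_1]$. The logistic and Cauchy laws satisfy (S) and (R), while the Laplace law satisfies (S) only. These facts are checked in \ref{ap2}. The normal law has $k=0$ and is excluded.

The distance between two laws of $Y$ is measured by the weighted integral
\[
\rho^2(P,P')=\frac1{2\pi}\int_{-\infty}^\infty\frac{|\varphi_P(t)-\varphi_{P'}(t)|^2}{1+t^2}\,\dd t .
\]

\begin{theorem}\label{main}
Assume (S) or (P), and fix $B$, $\epsilon\in(0,1)$ and a compact interval $I$. There is a constant $C$ such that any two models $(\theta,G)$, $(\theta',G')$ in $\Theta\times{\cal G}_B$, with laws $P,P'$ of $Y$, satisfy
\[
|\theta-\theta'|\le C\rho(P,P')^{1-\epsilon}.
\]
If (R) also holds, their score functions $J,H$ and $J',H'$ satisfy
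\[
\sup_{y\in I}\big\{|J(y)-J'(y)|+|H(y)-H'(y)|\big\}\le C\rho(P,P')^{1-\epsilon}.
\]
\end{theorem}

The function $H$ is bounded away from zero on $I$, so the same bound holds for $\Delta$ and $\Pi$.

\subsection{The role of the phase}\label{sec2.2}

Given two models, write $\nu_*=\nu_\theta\wedge\nu_{\theta'}$, $\mu=\nu_\theta-\nu_*$ and $\mu'=\nu_{\theta'}-\nu_*$, and define the real function
\[
\eta(t)=2\int_0^\infty(\sin tx-tx\one_{x\le1})\,\nu_*(\dd x).
\]
By the L\'evy--Khintchine formula, $\varphi_\theta e^{-\ii\eta}$ is the CF of an infinitely divisible variable $S$. It has Gaussian variance $A_\theta$ and zero drift for the truncation $\one_{|x|\le1}$. Its L\'evy measure is $\mu$ on the positive axis and the reflection of $\nu_\theta+\nu_*$ on the negative axis. Define $S'$ from $\theta'$ in the same way, and let $Q,Q'$ be the laws of the independent sums $Z+S$ and $Z'+S'$.

Since $|e^{-\ii\eta}|=1$, we have $\rho(Q,Q')=\rho(P,P')$. Parseval's formula and the Cauchy--Schwarz inequality therefore give, for absolutely continuous $h$,
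\begin{equation}\label{dual}
\Big|\int h\,\dd(Q-Q')\Big|\le\rho(P,P')\Big(\int|h|^2+|h'|^2\Big)^{1/2}.
\end{equation}
The upward jumps common to both noise laws have been removed, and $Z$ cannot exceed $B$. Hence the far right tail of $Q$ comes from $\mu$ alone and that of $Q'$ from $\mu'$ alone. Comparing the two tails gives an inequality in which the law of inefficiency does not appear.

\begin{lemma}\label{key}
There are constants $b_0,c,C$ such that, for $b\ge b_0$, $R\ge4b$ and $x_0\ge1$,
\[
\mu([3b,R])\le C\big\{\sqrt R\,\rho(P,P')+\mu'((x_0,\infty))+e^{-b/x_0}\big\}.
\]
If $\mu'=0$, the last two terms may be replaced by $e^{-cb^2}$.
\end{lemma}

\subsection{Estimation and goodness of fit}\label{sec2.3}

Let $P_n$ be the empirical law of $n$ observations. Then $\E\rho^2(P_n,P)\le1/(2n)$, so Markov's inequality and the triangle inequality give the following.

\begin{corollary}\label{cor}
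Assume (R), and (S) or (P). Let $(\widehat\theta,\widehat G)\in\Theta\times{\cal G}_B$ be any fitted model, with law $\widehat P$ and scores $\widehat J,\widehat H$, and put ${\cal T}_n=n\rho^2(P_n,\widehat P)$. For every true model in $\Theta\times{\cal G}_B$ and every $x\ge1$, with probability at least $1-1/(2x)$,
\[
|\widehat\theta-\theta|+\sup_I\big\{|\widehat J-J|+|\widehat H-H|\big\}\le C\Big(\frac{{\cal T}_n+x}{n}\Big)^{(1-\epsilon)/2}.
\]
\end{corollary}

There are two uses. First, let the fitted model minimize ${\cal T}_n$ over $\Theta\times{\cal G}_B$, to within $1$. Then ${\cal T}_n\le n\rho^2(P_n,P)+1=O_P(1)$. The scores therefore converge at the rate $n^{-1/2+o(1)}$, uniformly over ${\cal G}_B$, and no bandwidth is involved.

Second, let the fitted model be parametric, say stable/gamma. If the noise family is correct, the observed value of ${\cal T}_n$ bounds the error of the reported comparisons, whether or not $u$ is gamma. The weight matters here. The proof uses frequencies that grow with $n$, and we make no such claim for a Gaussian weight.

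In model \eqref{SFM}, suppose that $\E|X|<\infty$ and let $\widetilde\beta$ be a $\sqrt n$--consistent estimator of the slopes from a separate subsample. Given $\widetilde\beta$, the residual $Y-X\widetilde\beta$ has CF $\varphi_P(t)\E e^{\ii tX(\beta-\widetilde\beta)}$, where $P$ is the law of $Z+v$. By (R), its law is within $C|\widetilde\beta-\beta|$ of $P$. The empirical law of the residuals thus satisfies $\rho(P_n,P)=O_P(n^{-1/2})$. By (R) again, $J$ and $H$ are uniformly Lipschitz on $I$. Both conclusions therefore hold for scores computed from residuals.

\section{The normal SFM}\label{sec3}

In view of Matias (2002) and Butucea and Matias (2005), one expects trouble when the noise is normal. The next result shows that it reaches the scores. It occurs at every normal/gamma model, even when the frontier is known.

\begin{theorem}\label{normal}
Fix a normal/gamma SFM with $\beta_0=0$ and inefficiency $u_0$, and fix $\epsilon\in(0,1)$. For large $n$ there is a second SFM with normal noise, $\beta_0=0$ and $\E u\le2(\E u_0+1)$ such that:
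\begin{itemize}
\item[(a)] the two laws of $(Y_1,\dots,Y_n)$ are at total variation distance $O(1/n)$;
\item[(b)] for almost every $(y_1,y_2)$ there is $c>0$ such that, for large $n$, the two values of $\Delta$ and the two values of $\Pi$ each differ by at least $cn^{-\epsilon}$.
\end{itemize}
\end{theorem}

Thus no estimator attains a polynomial rate, and no test of the normal/gamma hypothesis can validate its scores to polynomial accuracy.

\section{The stable SFM}\label{sec4}

\subsection{Estimator}

Let $\varphi_\theta(t)=e^{-\lambda|t|^\alpha}$ with $\lambda=\kappa^\alpha$, where now $\theta=(\alpha,\kappa)\in\Theta=[\alpha_0,2]\times[\kappa_0,\kappa_1]$, $1<\alpha_0<2$ and $\kappa_0>0$. Write $d=2-\alpha$ and $L=\log n$. The L\'evy measure is
\begin{equation}\label{tau}
\nu_\theta(\dd x)=\tau x^{-1-\alpha}\dd x,\qquad \tau=\lambda\,\Gamma(1+\alpha)\sin(\pi d/2)/\pi\asymp d .
\end{equation}
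With full centering, the phase of Section \ref{sec2.2} becomes
\begin{equation}\label{eta}
\eta_\theta(t)=2\int_0^\infty(\sin tx-tx)\,\nu_\theta(\dd x)=\lambda\tan(\pi\alpha/2)\,\sgn(t)|t|^\alpha .
\end{equation}
Fix a smooth nonzero function $g\ge0$ supported in $[1,2]$, and write $g(x)=\int e^{\ii tx}\widetilde g(t)\dd t$. With $\varphi_n$ the empirical CF and $b$ a threshold, put
\[
U_j(\theta)=\int\varphi_n\Big(\frac t{jb}\Big)\exp\Big\{-\ii\eta_\theta\Big(\frac t{jb}\Big)\Big\}\widetilde g(t)\,\dd t,\qquad j=1,2,
\]
and let $\widehat\theta(b)$ minimize $|U_1|+|U_2|$ over $\Theta$. Like the estimator of Hill (1975), this uses the tail beyond a threshold. The change of phase, however, makes the bias negligible at a threshold of only logarithmic size.

We use three independent samples of size $n$; splitting a single sample affects only constants. Let $K=2+\max(1,\kappa_1^2)/|\cos(\pi\alpha_0/2)|$.
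\begin{itemize}
\item[(E1)] From the first sample compute $\widehat\theta(K\sqrt L)$, and call its index $\widetilde\alpha$.
\item[(E2)] From the second sample compute $\widehat\theta=(\widehat\alpha,\widehat\kappa)=\widehat\theta(2KL^{1-1/\widetilde\alpha})$.
\item[(E3)] Put $T=(2L)^{1/\widehat\alpha}/\kappa_0$ and $m_\theta(t)=\ii\alpha\lambda|t|^{\alpha-1}\sgn(t)$. From the third sample compute
\[
\widehat J(y)=y-\frac{\int_{-T}^Te^{-\ii ty}m_{\widehat\theta}(t)\varphi_n(t)\dd t}{\int_{-T}^Te^{-\ii ty}\varphi_n(t)\dd t},\qquad\widehat\Delta=\widehat J(y_1)-\widehat J(y_2).
\]
\end{itemize}
Step (E3) is the empirical form of the stable Tweedie formula. No step uses any knowledge of $G$, not even the value of $B$.

\subsection{Exact rate}

Fix $y_1\ne y_2$, let $f$ be the density of $Y$, and put
\[
\psi_n(\alpha)=\frac1{\sqrt n}\Big\{(\log n)^{1-\frac1{2\alpha}}+\frac{(\log n)^{(\alpha-1)/2}}{(2-\alpha)^{3/2}}\Big\}.
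\]

\begin{theorem}\label{stable}
\begin{itemize}
\item[(a)] We have $\widehat\Delta-\Delta=O_P(\psi_n(\alpha))$, uniformly over $\theta\in\Theta$ with $2-\alpha\ge n^{-1/3}$ and over $G$ in any tight subset of ${\cal G}_B$.
\item[(b)] For fixed $\theta\in\Theta$ with $\alpha<2$, and for every law of inefficiency,
\[
\sqrt{\frac n{T^{2\alpha-1}}}\,(\widehat\Delta-\Delta)\Rightarrow{\cal N}\Big(0,\frac{\alpha^2\lambda^2}{\pi(2\alpha-1)}\Big\{\frac1{f(y_1)}+\frac1{f(y_2)}\Big\}\Big).
\]
\item[(c)] Fix $\kappa\in(\kappa_0,\kappa_1)$ and $\epsilon\in(0,1/2)$. There is $c>0$ such that the following holds for all large $n$ and every $\alpha\in[\alpha_0,2)$. Take the SFM with noise parameters $(\alpha,\kappa)$, $\beta_0=0$ and standard exponential $u$. There is a second stable SFM with $\theta'\in\Theta$, $2-\alpha'=(2-\alpha)(1+O(n^{-\epsilon}))$, $\beta_0=0$ and $\E u\le4$, such that every estimator of $\Delta$ from $n$ observations errs by at least $c\min\{\psi_n(\alpha),n^{-\epsilon}\}$ with probability at least $1/4$ under one of the two models.
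\end{itemize}
\end{theorem}

For fixed $\alpha<2$ the minimax rate is therefore $n^{-1/2}(\log n)^{1-1/(2\alpha)}$. In this case the two models constructed for (c) have the same noise law, so ignorance of $(\alpha,\kappa)$ does not affect the rate. Part (b), with plug--in variance, gives confidence intervals for the difference between two scores under any law of inefficiency.

If $2-\alpha=n^{-\gamma}$ with $0<\gamma<1/3$, the rate is $n^{-(1-3\gamma)/2}\sqrt{\log n}$. For $\gamma\ge1/3$ no polynomial rate is possible. The benefit of heavy tails is thus governed by $n(2-\alpha)^3$. For the electric utility data, Papadimitriou et al.\ (2022) report $n=123$ and $\widehat\alpha=1.9941$, which makes this quantity about $2.5\times10^{-5}$. This suggests that their scores rest on the gamma assumption under either noise law.

\section{Conclusions}\label{sec5}

Whether efficiency comparisons need a model for inefficiency depends on the noise. With non--normal stable, Student--t or logistic noise, the sign restriction $u\ge0$ gives nearly parametric accuracy, and a good fit validates the comparisons. With normal noise of unknown variance neither is true. Three limitations remain. The noise family must be correctly specified. The common level of the scores depends on $\beta_0$ and requires further assumptions. Finally, the results concern rates: the constants may be large, and we have not studied finite--sample performance.

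\appendix
\section*{Appendices}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proofs of Lemma \ref{key} and Theorem \ref{main}}\label{ap1}

We use the L\'evy--It\^o decomposition, and the fact that the L\'evy--Khintchine formula gives $\E e^{zS}$ whenever $e^{x\,{\rm Re}\,z}$ is integrable on $|x|>1$ for the L\'evy measure (Sato, 1999, Theorems 19.2 and 25.17).

\begin{proof}[Proof of Lemma \ref{key}]
Let $h$ be the trapezoid that equals $1$ on $[2b,R+b]$ and vanishes outside $[b,R+2b]$. By \eqref{dual},
\begin{equation}\label{tails}
Q([2b,R+b])\le Q'((b,\infty))+C\sqrt R\,\rho(P,P').
\end{equation}
Write $S$ as the sum of its jumps in $[3b,R]$ and an independent remainder. By \eqref{mom} these remainders form a tight family. For large $b_0$, the remainder lies in $[-(b-B),b-B]$ with probability at least $1/2$, and $m=\mu([3b,R])\le1$. There is exactly one jump in $[3b,R]$ with probability $me^{-m}$, and $|Z|\le B$ with probability at least $1/2$. So the left side of \eqref{tails} is at least $m/(4e)$.

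The probability that $S'$ has a jump above $x_0$ is at most $\mu'((x_0,\infty))$. Let $S''$ be $S'$ without those jumps. For $s=1/x_0$ and $x\le x_0$ we have $e^{sx}-1-sx\one_{|x|\le1}\le2\min(x^2,1)$. Hence $\E e^{sS''}\le C$ and $\PP(Z'+S''>b)\le Ce^{-b/x_0}$. This proves the first bound.

If $\mu'=0$, all jumps of $S'$ are negative. Then $\E e^{sS'}\le e^{Cs^2}$ for every $s>0$, and Chernoff's bound gives $Q'((b,\infty))\le e^{-cb^2}$.
\end{proof}

We turn to Theorem \ref{main}. All the quantities being compared are bounded. It therefore suffices to show that $\rho(P,P')\le r$ implies bounds of the form $r^{1-o(1)}$, uniformly as $r\to0$. In this section $L=\log(1/r)$.

\paragraph{The noise under (S).} Let $\theta>\theta'$. Since $\nu_\theta(\dd x)=k(x/\theta)\dd x/x$ and $k$ is nonincreasing, $\mu'=0$. Moreover
\[
\mu([3b,R])=\int_{3b/\theta}^{3b/\theta'}\frac{k(x)}x\dd x-\int_{R/\theta}^{R/\theta'}\frac{k(x)}x\dd x\ge\big\{k(3b/\sigma_0)-k(R/\sigma_1)\big\}\log\frac\theta{\theta'} .
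\]
Take $b=C\sqrt L$ with $e^{-cb^2}\le r$. By (S), $k(3b/\sigma_0)=r^{o(1)}$. Monotonicity and \eqref{mom} give $k(x)\le Cx^{-q}$ for large $x$. We can thus choose $R=r^{-o(1)}\ge4b$ with $k(R/\sigma_1)\le k(3b/\sigma_0)/2$. Lemma \ref{key} now gives $\log(\theta/\theta')\le r^{1-o(1)}$.

\paragraph{The noise under (P).} Let $\delta=|\theta_1-\theta_1'|+|\theta_2-\theta_2'|>0$. There are $e_1,e_2$ with $|e_1|+|e_2|=1$, and a constant $x_1\ge1$ depending only on the family, such that
\[
\Big|\log\frac{\dd\nu_\theta}{\dd\nu_{\theta'}}(x)-\delta(e_1+e_2\log x)\Big|\le\frac\delta8,\qquad x\ge x_1 .
\]
Put $x_2=L^D$ with $D=1+2\gamma_1/\gamma_0$. Exchanging the two models changes the signs of $e_1$ and $e_2$.

Suppose first that $|e_2|\log x_2\ge|e_1|/2$, and arrange that $e_2>0$. For $x\ge x_0=x_2^4$,
\[
e_1+e_2\log x\ge\tfrac12e_2\log x\ge\max(|e_1|,|e_2|)\ge\tfrac12 .
\]
Hence $\mu'((x_0,\infty))=0$, and $\mu([3b,4b])\ge c\delta b^{-\gamma_1}$ for $b=x_0L$.

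Suppose instead that $|e_2|\log x_2<|e_1|/2$, and arrange that $e_1>0$. Then $e_1\ge1/2$ and $e_1+e_2\log x\ge1/4$ on $[x_1,x_2]$. Take $x_0=x_1$ and $b=x_0L$. Again $\mu([3b,4b])\ge c\delta b^{-\gamma_1}$, while
\[
\mu'((x_0,\infty))=\mu'((x_2,\infty))\le C\delta\int_{x_2}^\infty x^{-1-\gamma_0}\log x\,\dd x=o(\delta b^{-\gamma_1}).
\]
In both cases Lemma \ref{key} with $R=4b$ gives $\delta\le Crb^{\gamma_1+1/2}\le rL^C$.

\paragraph{The scores.} Write $J(y)=y-V(y)/f(y)$ and $H=M/f$, where
\begin{equation}\label{fVM}
f=s_\theta*G,\qquad V=(xs_\theta)*G,\qquad M(y)=\int e^zs_\theta(y-z)\,G(\dd z).
\end{equation}
Under (R) these are the inverse Fourier transforms of the integrable functions
\[
\varphi_P(t),\qquad-\ii\frac{\varphi_\theta'(t)}{\varphi_\theta(t)}\varphi_P(t),\qquad\varphi_\theta(t)\,\E e^{(1+\ii t)Z}.
\]
All three are bounded, and $f,M\ge c$ on $I$ because $G([-B,B])\ge1/2$. So it suffices to compare $f$, $V$ and $M$ between the two models.

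By (R), replacing $\theta'$ by $\theta$ in the second model changes these functions by $O(|\theta-\theta'|)$. It changes $\rho$ by at most $\|s_\theta-s_{\theta'}\|_2\le C|\theta-\theta'|$. In view of the bound just proved, we may assume that $\theta=\theta'$.

Take $T=CL$ so large that the frequencies $|t|>T$ contribute $O(r)$ to each inversion integral. By the Cauchy--Schwarz inequality, the differences in $f$ and in $V$ are at most
\[
C\int_{-T}^T(1+|t|)\,|\varphi_P(t)-\varphi_{P'}(t)|\,\dd t+Cr\le CrT^{5/2}.
\]

For $M$ we change the phase once more. Now $\mu=\mu'=0$, and we may take $S=S'$. We have
\[
\log\frac{\varphi_\theta(t)}{|\E e^{(1+\ii t)S}|}=-\frac{A_\theta}2+2\int_0^\infty\big\{(1-e^{-x})\cos tx-x\one_{x\le1}\big\}\nu_\theta(\dd x)\le2\nu_\theta((1,\infty))\le C.
\]
Consequently
\[
\varphi_\theta(t)\big|\E e^{(1+\ii t)Z}-\E e^{(1+\ii t)Z'}\big|\le C\Big|\int e^{(1+\ii t)x}(Q-Q')(\dd x)\Big| .
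\]
Let $\chi$ equal $1$ on $(-\infty,b]$ and decrease linearly to $0$ at $b+1$. Apply \eqref{dual} to $e^{(1+\ii t)x}\chi(x)$, and use $\E e^{sS}\le e^{Cs^2}$ for the part beyond $b$. The right side is then at most $C(1+|t|)e^br+Ce^{-cb^2}$. With $b=C\sqrt L$, integration over $|t|\le T$ shows that the difference in $M$ is at most $re^{C\sqrt L}$. \qed

\section{The conditions for particular noise laws}\label{ap2}

Scale parameters range over a compact subset of $(0,\infty)$. For stable laws, \eqref{tau} gives (P) with $\theta=(\log\tau,\alpha)$ and $w_\theta=0$. The bounds on $\varphi_\theta$ in (R) are immediate. The Lipschitz bound follows by Fourier inversion, since the parameter derivatives of $\varphi_\theta$ and $\varphi'_\theta$ are bounded in $L^1$. The Cauchy, logistic and Laplace laws have $k(x)=1/(\pi x)$, $1/(e^x-1)$ and $e^{-x}$, respectively. For the logistic law, (R) follows from the explicit density and the CF $\pi t/\sinh\pi t$.

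The Student--t density proportional to $(1+x^2/\sigma^2)^{-(\gamma+1)/2}$ has CF proportional to $|\sigma t|^{\gamma/2}K_{\gamma/2}(\sigma|t|)$. In this section $K,J,Y$ with subscripts are Bessel functions. For $t>0$ we have $-\varphi'/\varphi=\sigma K_{\gamma/2-1}(\sigma t)/K_{\gamma/2}(\sigma t)$, which is at most $\sigma$ when $\gamma\ge1$. Together with the explicit density and the exponential decay of $K_{\gamma/2}$, this gives (R). The identity of Grosswald (1976), see also Ismail (1977), reads
\[
\frac{K_{\gamma/2-1}(t)}{K_{\gamma/2}(t)}=\int_0^\infty\frac{2t}{t^2+s^2}\,m_\gamma(s)\,\dd s,\qquad m_\gamma(s)=\frac2{\pi^2s\{J_{\gamma/2}^2(s)+Y_{\gamma/2}^2(s)\}} .
\]
The L\'evy density is therefore $x^{-1}\int_0^\infty e^{-xs/\sigma}m_\gamma(s)\dd s$.

Write $m_\gamma(s)=c_\gamma s^{\gamma-1}h_\gamma(s)$ with $c_\gamma=2^{1-\gamma}/\Gamma(\gamma/2)^2$. The standard Bessel asymptotics give $h_\gamma(s)\to1$ as $s\to0$ and $m_\gamma(s)\to1/\pi$ as $s\to\infty$. Both limits are uniform for $\gamma$ in a complex neighbourhood of $[1,\gamma_1]$. Thus $m_\gamma$ and $h_\gamma$ are bounded for $\gamma\in[1,\gamma_1]$, which gives \eqref{mom}. By Cauchy's estimate, $\partial_\gamma h_\gamma(s)$ tends to $0$ as $s\to0$ and is $O(\log(2+s))$. The density has the form in (P), with $\theta_1=\log\{c_\gamma\Gamma(\gamma)\sigma^\gamma\}$, $\theta_2=\gamma$ and
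\[
e^{w_\theta(x)}=\int_0^\infty\frac{s^{\gamma-1}e^{-s/\sigma}}{\Gamma(\gamma)\sigma^\gamma}\,h_\gamma(s/x)\,\dd s .
\]
By dominated convergence this tends to $1$, and its derivatives in $(\gamma,\sigma)$ tend to $0$, uniformly as $x\to\infty$. For both two--parameter families, the map from the usual parameters to $\theta$ is bi--Lipschitz.

\section{Moving mass below the frontier, and proof of Theorem \ref{normal}}\label{ap3}

From now on $L=\log n$. In the next two lemmas $s$ is a stable density with parameters in $[\alpha_0,2]\times[\kappa_0,\kappa_1]$, $h=L^{1-1/\alpha}$, and $\|\mu\|$ is the total variation norm. The lemmas are uniform in the parameters. They use moment matching, a familiar device for lower bounds (Lepski et al., 1999).

\begin{lemma}\label{move}
For $\epsilon\in(0,1)$ there are $0<c_2<c_1<1$ such that the following holds for large $n$. For every signed measure $\mu$ on $[-c_2h,c_2h]$ there is a function $\widetilde\mu$ on $[-1-c_1h,-1]$ with
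\[
\int\widetilde\mu=\mu(\mathbb R),\qquad\sup|\widetilde\mu|\le n^\epsilon\|\mu\|,\qquad\|(\mu-\widetilde\mu)*s\|_1\le n^{-2}\|\mu\| .
\]
\end{lemma}

\begin{proof}
Put $\ell=c_1h$ and $N=\lceil L\rceil$. Let $P_k$ be the Legendre polynomials transferred to $[-1-\ell,-1]$, and on that interval set
\[
\widetilde\mu=\sum_{k<N}\frac{2k+1}\ell\,P_k\int P_k\,\dd\mu .
\]
Then $\mu$ and $\widetilde\mu$ have the same moments of order below $N$. The usual Legendre polynomial of degree $k$ is bounded by $1$ on $[-1,1]$, and by $\exp\{k\,{\rm arccosh}(1+2x)\}\le e^{2k\sqrt x}$ at the point $1+2x>1$. So $|P_k|\le\exp(2N\sqrt{2c_2/c_1})$ on the support of $\mu$. This gives the bound on $\sup|\widetilde\mu|$ when $c_2/c_1$ is small.

The density $s$ is the $N$--fold convolution of a stable density of scale $\kappa N^{-1/\alpha}$. By unimodality, the derivative of the latter has $L^1$ norm at most $CN^{1/\alpha}$. Hence $\|s^{(N)}\|_1\le(CN^{1/\alpha})^N$. Taylor's formula for $z\mapsto s(\cdot-z)$ in $L^1$ gives
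\[
\|(\mu-\widetilde\mu)*s\|_1\le(\|\mu\|+\|\widetilde\mu\|_1)\frac{(2\ell)^N(CN^{1/\alpha})^N}{N!}\le(1+\ell n^\epsilon)(2eCc_1)^N\|\mu\| .
\]
Choose $c_1$ with $2eCc_1\le e^{-4}$, and then choose $c_2$.
\end{proof}

\begin{lemma}\label{absorb}
Let $u_0$ be gamma with shape $p$, and let $\epsilon\in(0,1)$. There is $c_2>0$ such that the following holds for large $n$. Let $\xi$ be independent of $u_0$, with $\E\xi^2\le n^{-\epsilon}$ and $\PP(\xi>c_2h)\le n^{-2}$, and let $G^\circ$ be the law of $\xi-u_0$. Then there is a probability law $G\le2G^\circ$, with upper endpoint $0$, such that $\|(G-G^\circ)*s\|_1\le3n^{-2}$.
\end{lemma}

\begin{proof}
Take $c_1,c_2$ from Lemma \ref{move} for the exponent $\epsilon'=\min(1,p)\epsilon/6$. Let $\mu$ be the law of $\min(\xi-u_0,c_2h)$ restricted to $(0,\infty)$. Then
\[
\|\mu\|\le\PP(\xi>n^{-\epsilon/3})+\PP(u_0\le n^{-\epsilon/3})\le Cn^{-2\epsilon'},
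\]
so $|\widetilde\mu|\le Cn^{-\epsilon'}$. Since $\PP(|\xi|\le1/2)\ge1/2$, the density of $G^\circ$ on $[-1-c_1h,-1]$ is at least $e^{-C\sqrt L}$, which exceeds $|\widetilde\mu|$. Take $G=G^\circ|_{(-\infty,0]}+\widetilde\mu$. The truncation at $c_2h$ costs at most $2n^{-2}$, and the replacement of $\mu$ costs at most $n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
Let the given model have noise variance $\sigma^2$ and density $f$. Take $\xi\sim{\cal N}(0,n^{-\epsilon})$. The second model has noise variance $\sigma^2-n^{-\epsilon}$ and the law $G$ of Lemma \ref{absorb}. Since $G^\circ*s=f$, its density is within $3n^{-2}$ of $f$ in $L^1$. This proves (a).

The two CFs differ by at most $\min(3n^{-2},2e^{-ct^2})$. So the densities, and also their derivatives, differ uniformly by $O(1/n)$. For normal noise,
\[
J(y)=y+\sigma^2\frac{f'(y)}{f(y)},\qquad H(y)=e^{y+\sigma^2/2}\,\frac{f(y+\sigma^2)}{f(y)} .
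\]
With $l=f'/f$, the differences in $\Delta$ and in $\log\Pi$ are therefore
\[
n^{-\epsilon}\{l(y_1)-l(y_2)+o(1)\}\quad\text{and}\quad n^{-\epsilon}\{l(y_1+\sigma^2)-l(y_2+\sigma^2)+o(1)\}.
\]
The function $l$ is real analytic and not constant, which proves (b).
\end{proof}

\section{Proof of Theorem \ref{stable}(a) and (b)}\label{ap4}

\paragraph{The noise parameters.} Let $KL^{1-1/\alpha}\le b\le L$ and $d\ge n^{-1/3}$. Put $a=\tau b^{-\alpha}$, and define $a'$ and $\widehat a$ in the same way from $\theta'$ and $\widehat\theta(b)$. We claim that, uniformly,
\begin{equation}\label{noise}
|\widehat a/a-1|+|\widehat\alpha(b)-\alpha|=O_P\big((na)^{-1/2}\big).
\end{equation}
For $\theta'\in\Theta$ let $D=|a-a'|+a|\alpha-\alpha'|$, and note that $a,D\le C/b$. By \eqref{tau} and \eqref{eta},
\[
\eta_\theta(t/b)=\frac{\pi a\,\sgn(t)|t|^\alpha}{\Gamma(1+\alpha)\cos(\pi\alpha/2)} .
\]
It follows that
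\begin{equation}\label{phase}
|\eta_\theta(t/b)|\le Ca(|t|+|t|^3),\qquad|(\eta_\theta-\eta_{\theta'})(t/b)|\le CD(|t|+|t|^3).
\end{equation}
Since $g$ vanishes on $(-\infty,1]$, \eqref{eta} and Fubini's theorem give
\[
\Lambda_j(\theta):=\int\ii\eta_\theta\Big(\frac t{jb}\Big)\widetilde g(t)\,\dd t=\int_0^\infty g\Big(\frac x{jb}\Big)\nu_\theta(\dd x)=aj^{-\alpha}\int g(x)x^{-1-\alpha}\dd x .
\]
The combination $\Lambda_2-2^{-\alpha'}\Lambda_1$ vanishes at $\theta'$ and has modulus at least $ca|\alpha-\alpha'|$ at $\theta$. Also $|a-a'|\le C|\Lambda_1(\theta)-\Lambda_1(\theta')|+Ca|\alpha-\alpha'|$. Thus $|\Lambda(\theta)-\Lambda(\theta')|\ge cD$, where $\Lambda=(\Lambda_1,\Lambda_2)$.

By \eqref{phase} and the inequality $|e^{\ii x}-1-\ii x|\le x^2/2$, the vector $U=(U_1,U_2)$ satisfies
\[
\big|U(\theta')-U(\theta)-\{\Lambda(\theta)-\Lambda(\theta')\}\big|\le D\zeta_n\quad\text{for all }\theta'\in\Theta,
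\]
where
\[
\zeta_n=\frac Cb+C\sum_{j=1}^2\int\Big|\varphi_n\Big(\frac t{jb}\Big)-1\Big|(|t|+|t|^3)|\widetilde g(t)|\,\dd t .
\]
Since $b\to\infty$ and the laws of $Y$ are tight, $\E\zeta_n\to0$ uniformly. So with probability tending to one, $|U(\theta')-U(\theta)|\ge cD$ for all $\theta'$. On that event the minimizer has $D\le C|U(\theta)|$.

It remains to bound $U(\theta)$ at the true value. The function $\varphi_\theta e^{-\ii\eta_\theta}$ is the CF of a stable variable $S$ without positive jumps. For $s>0$ it satisfies $\E e^{sS}=\exp\{\lambda s^\alpha/|\cos(\pi\alpha/2)|\}$ (Samorodnitsky and Taqqu, 1994, Proposition 1.2.12). Chernoff's bound with $s=L^{1/\alpha}$ and the choice of $K$ give $\PP(Z+S>b)\le1/n$ for large $n$. Hence
\[
\E U_j(\theta)=\E g\big((Z+S)/(jb)\big)=O(1/n).
\]
Now $U_j(\theta)$ is the sample mean of a function $g^*(Y)$, and $|g^*(y)-g(y/(jb))|\le Ca$ by \eqref{phase}. Since $a\ge1/n$, this gives $\E g(Y/(jb))\le Ca$. As $g$ is bounded and nonnegative, $\E g^*(Y)^2\le Ca$. Thus $\E|U(\theta)|^2\le Ca/n$, and \eqref{noise} follows.

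In step (E1), \eqref{noise} gives $\widetilde\alpha-\alpha=o_P(1/L)$. With probability tending to one, the threshold in (E2) is therefore admissible and has $b^\alpha\asymp L^{\alpha-1}$. Conditionally on the first sample, \eqref{noise} then holds with the rate $r_n=\{L^{\alpha-1}/(nd)\}^{1/2}$. Solving \eqref{tau} for $\lambda$ gives
\begin{equation}\label{par}
|\widehat\alpha-\alpha|+|\widehat\lambda-\lambda|=O_P\big(r_n(\log L+1/d)\big).
\end{equation}
Indeed, the mean value theorem applies when the left side of \eqref{noise} is at most $d/2$, and otherwise the boundedness of $\Theta$ suffices. Finally,
\begin{equation}\label{gap}
\Big(1-\frac1{2\alpha}\Big)-\frac{\alpha-1}2=\frac{3-\alpha-1/\alpha}2\in\Big[\frac14,\frac12\Big].
\end{equation}
Treating $d\le1/\log L$ and $d>1/\log L$ separately, we see that \eqref{par} is $O_P(\psi_n)$. For fixed $\alpha<2$ it is $o_P(\psi_n)$.

\paragraph{The scores.} Condition on the first two samples. We may assume that $|\widehat\alpha-\alpha|\le1/L$, so that $T\asymp L^{1/\alpha}$ and $\lambda T^\alpha\ge3L/2$. Divided by $2\pi$, the numerator and denominator in (E3) are estimators $\widehat V$ and $\widehat f$ of the functions in \eqref{fVM}. Truncation at $T$ causes a bias $O(1/n)$. Replacing $m_\theta$ by $m_{\widehat\theta}$ causes a bias of at most
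\[
\int|m_{\widehat\theta}-m_\theta|\varphi_\theta\le C(|\widehat\alpha-\alpha|+|\widehat\lambda-\lambda|).
\]
We have $\widehat V(y)=n^{-1}\sum_i\Psi(y-Y_i)$ for a real kernel $\Psi$. Plancherel's theorem and one integration by parts give
\[
\int\Psi^2=\frac{\widehat\alpha^2\widehat\lambda^2T^{2\widehat\alpha-1}}{\pi(2\widehat\alpha-1)},\qquad|\Psi(x)|\le CT^{\widehat\alpha-1}\min(T,1/|x|).
\]
As $f$ is bounded, ${\rm Var}\,\widehat V(y)\le CT^{2\alpha-1}/n$, and in the same way ${\rm Var}\,\widehat f(y)\le CT/n$. Since $f(y_j)\ge c$ and $V$ is bounded, (a) follows.

For (b), the biases and the error of $\widehat f$ are negligible. The last display shows that $\Psi^2/\int\Psi^2$ is an approximate identity, and $\E\Psi(y-Y)$ is bounded. Hence ${\rm Var}\,\Psi(y_j-Y)\sim f(y_j)\int\Psi^2$, and the covariance between $j=1$ and $j=2$ is $o(\int\Psi^2)$. The summands are bounded by a power of $L$, so Lindeberg's theorem applies. \qed

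\section{Proof of Theorem \ref{stable}(c)}\label{ap5}

We construct a second model whose sample law is within $1/2$ of the first in total variation, and whose value of $\Delta$ differs by at least $c\min(\psi_n,n^{-\epsilon})$. The usual two--point argument then gives the claim. Let $u_0$ be standard exponential, and let $f,V$ refer to the given model.

\paragraph{Case 1: the first term of $\psi_n$ is the larger.} By \eqref{gap}, $d\ge L^{-1/3}$. We keep $\theta$ and perturb $G$. Uniformly in $\alpha$,
\begin{equation}\label{dens}
s_\theta(x)\le C(1+|x|)^{-1-\alpha},\qquad f(x)\ge cd(1+|x|)^{-1-\alpha},
\end{equation}
and $f$ is bounded below on each compact set. The first bound follows from unimodality and $\PP(v>x)\le Cx^{-\alpha}$. For the second, take a large constant $D$. A single jump in $[|x|+D,|x|+2D]$, as in the proof of Lemma \ref{key}, gives $\PP(|x|\le v\le|x|+3D)\ge cd(1+|x|)^{-1-\alpha}$. Unimodality transfers this bound to $s_\theta(x)$, and hence to $f$.

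Let $N=\lfloor c_3L\rfloor$ with $c_3$ small, and in this proof put $T=N^{1/\alpha}$. Let $\chi$ be the convolution of a fixed smooth probability density supported in $[1,2]$ with $N$ uniform densities on $[0,1/N]$. This is a standard cutoff (H\"ormander, 1983, Section 1.3). It is supported in $[1,3]$, its first three derivatives are bounded uniformly in $N$, and $|\chi^{(j)}|\le C(2N)^j$ for $j\le N$. Define the odd functions
\[
p(x)=\int\chi(r)\sin(rTx)\,\dd r,\qquad p_0(x)=\int\chi(r)e^{\lambda Nr^\alpha}\sin(rTx)\,\dd r .
\]
Then $p_0*s_\theta=p$, $|p(x)|\le C(1+T|x|)^{-3}$ and $|p_0|\le e^{CN}$.

Integrate by parts $N$ times, using Cauchy's estimate for $e^{\lambda Nr^\alpha}$ on discs of radius $1/2$. This gives $|p_0(x)|\le\{C_1N/(T|x|)\}^N$. Put $b=eC_1N^{1-1/\alpha}$ and $p_1=p_0\one_{|x|>b}$. For large $n$,
\[
\int|p_1(x)|(1+|x|)^3\dd x\le e^{-N/2}.
\]
Let $\mu$ have density $a(p_0-p_1)(\cdot-y_1)$, where $a=c_4\sqrt{T/n}$. Its total mass is zero. Take $c_2$ from Lemma \ref{move} for the exponent $1/6$. If $c_3$ is small, then $\|\mu\|\le n^{-1/3}$ and $\mu$ is supported in $[-c_2h,c_2h]$. So $|\widetilde\mu|\le n^{-1/6}$, which is below the density of $-u_0$ on the support of $\widetilde\mu$. Adding $\widetilde\mu$ to that density defines the second model, which has $\E u\le2$.

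The density of $Y$ changes by $e_1+e_2$, where $e_1=a(p-p_1*s_\theta)(\cdot-y_1)$ and $\|e_2\|_1\le n^{-2}$. By \eqref{dens}, $|p_1*s_\theta(x)|\le Ce^{-N/2}(1+|x|)^{-1-\alpha}$. Splitting the integral at $|x-y_1|=1$, we obtain
\[
\int\frac{e_1^2}f\le Ca^2\Big(\frac1T+\frac{T^{-6}+e^{-N}}d\Big)\le\frac{Cc_4^2}n .
\]
The squared Hellinger distance between the two densities is at most $4\int e_1^2/f+2\|e_2\|_1$. For small $c_4$, the sample laws are therefore within $1/2$.

The values $f(y_j)$ change by $O(a)$. For $V$ we compute
\[
\big(p_0*(xs_\theta)\big)(x)=-\alpha\lambda T^{\alpha-1}\int\chi(r)r^{\alpha-1}\cos(rTx)\,\dd r .
\]
This has modulus at least $cT^{\alpha-1}$ at $x=0$ and is $O(T^{\alpha-2})$ at $x=y_2-y_1$. The term $p_1$ contributes $O(ae^{-N/2})$ to the change in $V$, because $xs_\theta$ is bounded. The term $e_2$ contributes $O(1/n)$ to the changes in $f$ and $V$, because its Fourier transform is at most $\min(n^{-2},C\varphi_\theta)$ in modulus. As $T^{\alpha-1}\to\infty$ uniformly, $\Delta$ changes by at least $caT^{\alpha-1}\asymp n^{-1/2}L^{1-1/(2\alpha)}$, as required.

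\paragraph{Case 2: the second term of $\psi_n$ is the larger.} By \eqref{gap}, $d\le L^{-1/6}$. Hence $L^d\to1$ and $\psi_n\asymp\{L/(nd^3)\}^{1/2}$. Take $c_2$ from Lemma \ref{absorb}, let $c_4$ be small, and put
\[
b=\epsilon c_2\sqrt L/6,\qquad\vartheta=c_4\min(\psi_n,n^{-\epsilon}),\qquad\delta=d\vartheta .
\]
Define $\theta'$ by $\alpha'=\alpha-\delta$ and $\tau'=\tau b^{-\delta}$, so that $\dd\nu_{\theta'}/\dd\nu_\theta=(x/b)^\delta$. By \eqref{tau}, $\lambda'/\lambda=1-\vartheta+o(\vartheta)$. In particular $\theta'\in\Theta$ for large $n$.

Let $\xi$ be symmetric and infinitely divisible, without Gaussian part, with L\'evy measure $\nu_\theta-\nu_{\theta'}$ on $(0,b)$ and its reflection on $(-b,0)$. Then
\[
\E\xi^2=\frac{2\tau b^d\delta}{d(d+\delta)}\le C\vartheta\le n^{-\epsilon}.
\]
Since its jumps are at most $b$, we have $\log\E e^{s\xi}\le\E\xi^2\,e^{sb}/b^2\le1$ for $s=\epsilon L/b$. Hence $\PP(\xi>c_2\sqrt L/2)\le en^{-3}$. As $L^{1-1/\alpha'}\ge\sqrt L/2$, Lemma \ref{absorb} applies with $s=s_{\theta'}$ and yields a law $G$. The second model is $(\theta',G)$.

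Let $v'$ have density $s_{\theta'}$. The L\'evy measures of $v$ and of $v'+\xi$ differ only on $|x|>b$. For $n$ copies of the corresponding Poisson processes of large jumps, the Hellinger affinity is
\[
\exp\Big\{-n\int_b^\infty\big((x/b)^{\delta/2}-1\big)^2\nu_\theta(\dd x)\Big\}\ge\exp(-Cnd^3\vartheta^2/L)\ge\exp(-Cc_4^2).
\]
Passing from the jumps to the observations cannot increase total variation, and replacing the law of $\xi-u_0$ by $G$ adds $O(1/n)$. For small $c_4$, the sample laws are thus within $1/2$.

For a single observation, the two densities differ in $L^1$ by at most
\[
C|\nu_\theta-\nu_{\theta'}|((b,\infty))+3n^{-2}\le Cd^2\vartheta/L+3n^{-2}.
\]
Cut the inversion integrals at $|t|=C\sqrt L$. The difference between the two CFs of $Y$ then contributes $O(d^2\vartheta+1/n)=o(\vartheta)$ to the changes in $f$ and $V$. On the other hand,
\[
m_\theta(t)-m_{\theta'}(t)=\vartheta m_\theta(t)+o(\vartheta)(1+t^2).
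\]
So $J(y_j)$ changes by $\vartheta V(y_j)/f(y_j)+o(\vartheta)$.

As $\alpha\to2$, the ratio $V/f$ tends to $-2\kappa^2f_*'/f_*$, where $f_*$ is the normal/exponential density with noise variance $2\kappa^2$. This density is log--concave, analytic and integrable, so $f_*'/f_*$ is strictly decreasing. Hence $\Delta$ changes by at least $c\vartheta$. \qed

\end{document}
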